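# Minimax estimation of centres in hyperbolic space: From arbitrary isotropic laws to the Poincaré and hyperboloid distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical data are often represented in hyperbolic space, where a basic statistical task is to locate their centre. We determine how accurately this can be done.

In the first part, we observe $n\ge2$ points from a completely unknown isotropic distribution in dimension $d\ge2$. In Euclidean space the minimax mean squared error would be infinite. We prove that in hyperbolic space it is
$$\Big(\frac d{d-1}\Big)^2\frac1{n+1}+O(n^{-3/2}),$$
uniformly in $d$ and with no assumption on scale or tails, and that the geometric median achieves this bound. For every sample size and every loss increasing with the distance, the minimax risk is exactly that of the Cauchy family on the sphere at infinity.

In the second part, we consider hyperboloid distributions of known concentration. We find the exact minimax risk under every $f$-divergence, with a closed form for the Kullback-Leibler divergence. Finally, we construct explicit estimators that are both admissible and minimax for that divergence. They cover all Poincaré distributions and sample sizes, and all higher dimensions above an explicit sample size.

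## 1 Introduction

### 1.1 Statistical inference in hyperbolic models

Nielsen and Okamura [22] studied the Poincaré distributions of Tojo and Yoshino [30] and the hyperboloid distributions [13] as models for data embedded in hyperbolic space. They showed that the parameter cone is foliated by copies of hyperbolic space on which every $f$-divergence depends only on the distance between the centres. These divergences are therefore natural losses for estimating a centre. This leads to two questions: which estimators are optimal, and what remains possible when the radial profile of the distribution is unknown?

The closest earlier results are the following.

- For the hyperboloid distribution, the maximum likelihood estimator (MLE) of the centre is the Lorentz centroid. McCormack and Hoff [21] showed that it is the best isometry-equivariant estimator under squared distance.
- In nonpositive curvature, barycentres can be estimated with mean squared error $\sigma^2/n$, where $\sigma^2$ is the Fréchet variance [28, 5]. See [8, 25] for medians and power means. Pennec [23] observed that negative curvature speeds up the convergence of the empirical mean. To our knowledge, the available error bounds all depend on the scale of the distribution.
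- Geodesic shrinkage asymptotically improves the simultaneous estimation of many Fréchet means [20]. Komaki [16] obtained asymptotic improvements of predictive densities on negatively curved statistical manifolds, and minimax predictive densities are known for the $2\times2$ Wishart model [17, 26]. That a best equivariant estimator can fail to be minimax under a non-amenable group is classical [15, 12].
- The Cauchy distributions on the sphere are parameterized by hyperbolic space [14]. Their MLE is the conformal barycentre of Douady and Earle [7].

### 1.2 Contributions and paper outline

Our main result is that curvature alone bounds the difficulty of locating a centre. In §2 we prove that the minimax risk over *all* isotropic distributions equals that of the Cauchy family (Theorem 1). For squared distance we find its sharp constant, with a remainder uniform in the dimension, and show that the geometric median attains it (Theorem 2). The Fréchet mean and the Lorentz centroid have infinite worst-case risk in the same problem.

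In §3 we solve the minimax problem on each leaf of the foliation of [22], for every $f$-divergence, dimension and sample size (Theorem 3). The solution moves the MLE towards an arbitrary ideal point. When $d\ge4$, even a single observation locates the centre with bounded error, however small the known concentration is (Corollary 2).

Under the Kullback-Leibler divergence this minimax estimator can still be improved. In §4 we give explicit improvements that are admissible. For Poincaré distributions there is no restriction (Theorem 4). For $d\ge3$ and concentration $\kappa$, our estimator is always admissible, and we prove that it is minimax when $n\kappa\ge2d$ (Theorem 5). We do not settle its minimaxity when $n\kappa<2d$. We conclude in §5.

## 2 Isotropic distributions: A minimax risk free of dimension and scale

Let $d\ge2$ and $k:=d-1$. Let $[x,y]:=x_0y_0-\sum_{i=1}^dx_iy_i$ and
$$\mathbb L^d:=\{x\in\mathbb R^{d+1}:[x,x]=1,\ x_0>0\},\qquad o:=(1,0,\dots,0).$$
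The distance $\rho$ is given by $\cosh\rho(x,y)=[x,y]$, and $\mathrm dx$ denotes the Riemannian volume. Ideal points are represented by null vectors $(1,\omega)$ with $\omega\in\mathbb S^k$.

**Definition 1.** Let $\mu\in\mathbb L^d$ and let $Q$ be a probability measure on $[0,\infty)$. The *isotropic distribution* $P_{\mu,Q}$ is the law of $\exp_\mu(R\omega)$, where $R\sim Q$ and $\omega$ is an independent uniform unit tangent vector at $\mu$. A *loss* is a nondecreasing lower semicontinuous function $\ell:[0,\infty)\to[0,\infty]$.

Estimators may be randomized. For independent observations $X_1,\dots,X_n$ with law $P_{\mu,Q}$, let
$$M_{n,d}(\ell):=\inf_\delta\sup_{\mu,Q}E\,\ell\big(\rho(\delta(X_1,\dots,X_n),\mu)\big).$$

For $\varepsilon>0$, let $Q_\varepsilon$ be the radial law for which $P_{\mu,Q_\varepsilon}$ has density proportional to $e^{-(k+\varepsilon)\rho(\mu,x)}$. Spheres of radius $R$ have area proportional to $\sinh^kR$. Hence $Q_\varepsilon$ exists, and its mass escapes to infinity as $\varepsilon\to0$.

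### 2.1 The Cauchy family is least favourable

In this subsection, we reduce the nonparametric problem exactly to a parametric one.

The *Cauchy distribution* $\mathcal C_\mu$ is the law of the endpoint of a geodesic ray leaving $\mu$ in a uniform direction. Its density with respect to the uniform law on $\mathbb S^k$ is the Poisson kernel $[\mu,(1,\omega)]^{-k}$. The following is the classical stationarity of harmonic measure [9].

**Proposition 1.** *Draw $X\sim P_{\mu,Q}$ and then an ideal point from $\mathcal C_X$. This point has law $\mathcal C_\mu$, whatever $Q$ is.*

*Proof.* Both laws are invariant under the stabilizer of $\mu$. This compact group acts transitively on the sphere at infinity, so it preserves only one probability measure there. ∎

**Theorem 1 (Exact reduction).** *For every $n\ge1$, $d\ge2$ and loss $\ell$, the risk $M_{n,d}(\ell)$ equals the minimax risk for estimating $\mu$ from $n$ independent observations with law $\mathcal C_\mu$.*

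*Proof.* Proposition 1 turns any estimator for the Cauchy model into one having the same risk under every $P_{\mu,Q}$. This gives one inequality.

Conversely, let $\delta$ have worst-case risk $M$ over the isotropic distributions. Given Cauchy observations $\omega_1,\dots,\omega_n$, draw independent $R_i\sim Q_\varepsilon$ and set
$$\delta_\varepsilon:=\delta\big(\exp_o(R_1\omega_1),\dots,\exp_o(R_n\omega_n)\big).$$
When $\omega\sim\mathcal C_\mu$, the point $x=\exp_o(R\omega)$ has density $[\mu,(1,\omega)]^{-k}$ with respect to $P_{o,Q_\varepsilon}$. The density of $P_{\mu,Q_\varepsilon}$ with respect to the same measure is $e^{-(k+\varepsilon)(\rho(\mu,x)-R)}$. Moreover,
$$\rho(\mu,\exp_o(R\omega))-R\longrightarrow\log[\mu,(1,\omega)]\qquad(R\to\infty),\tag{1}$$
and the left side is bounded in absolute value by $\rho(\mu,o)$. So for fixed $\mu$, the total variation distance between the two laws tends to $0$ with $\varepsilon$.

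Compactify the action space by one point $\infty$, with loss $\sup\ell$. We use the weak compactness of decision rules [18]: every sequence of Markov kernels from a standard probability space to a compact metric space has a subsequence converging to a Markov kernel, when tested against products of an integrable function of the data and a continuous function of the action. Let $\delta_0$ be such a limit of $\delta_\varepsilon$ along a sequence $\varepsilon\to0$.

If $h$ is continuous and $0\le h\le\ell(\rho(\cdot,\mu))$, then
$$E_{\mathcal C_\mu}h(\delta_0)=\lim E_{P_{\mu,Q_\varepsilon}}h(\delta)\le M.$$
The loss is an increasing limit of such functions, so $\delta_0$ has risk at most $M$ for every $\mu$. Replacing the action $\infty$ by $o$ does not increase this risk. ∎

**Remark 1.** Proposition 1 and the data-processing inequality also give $D_f[P_{\mu,Q}:P_{\mu',Q}]\ge D_f[\mathcal C_\mu:\mathcal C_{\mu'}]$ for every $f$-divergence and every $Q$. No amount of isotropic noise makes two given centres indistinguishable.

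### 2.2 A lower bound for the mean squared error

In this subsection, we apply the van Trees method [10] to a distribution of small Fisher information, in the spirit of Huber [11]. We write $M_{n,d}$ for the minimax risk when $\ell(t)=t^2$.

**Proposition 2.** *For all $n\ge1$ and $d\ge2$, we have $M_{n,d}\ge d^2/(k^2(n+1))$.*

*Proof.* Take $Q=Q_\varepsilon$ and the prior $P_{o,Q_\varepsilon}$. With $x_0:=o$, the joint density is
$$q(x,\mu)\propto\exp\Big(-(k+\varepsilon)\sum_{i=0}^n\rho(x_i,\mu)\Big).$$
Thus $\nabla_\mu\log q=(k+\varepsilon)\sum_{i=0}^n\omega_i$, where $\omega_i$ is the direction of $x_i$ seen from $\mu$. Given $\mu$, the vectors $\omega_1,\dots,\omega_n$ are independent and uniform. Hence $E\|\nabla_\mu\log q\|^2=(k+\varepsilon)^2(n+1)$.

Fix the data and the value $a$ of the estimator. The field $W=\frac12\nabla_\mu\rho(\mu,a)^2$ has norm $\rho$ and divergence $1+k\rho\coth\rho\ge d$. The function $q$ is Lipschitz in $\mu$ and decays exponentially faster than spheres grow, so
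$$d\int q\,\mathrm d\mu\le\int q\operatorname{div}W\,\mathrm d\mu=-\int\langle W,\nabla_\mu q\rangle\,\mathrm d\mu .$$
Integrating over the data and the randomization, and using the Cauchy-Schwarz inequality, gives
$$d^2\le(k+\varepsilon)^2(n+1)\,E\rho(\delta,\mu)^2.$$
Let $\varepsilon\to0$. ∎

### 2.3 The geometric median attains the sharp constant

In this subsection, we bound the error of the median using only the directions of the observations. A *median* of $x_1,\dots,x_N$ is a minimizer of $\sum_i\rho(x_i,\cdot)$. The second-moment matrix of directions used below also underlies the barycentre method of Besson, Courtois and Gallot [3].

**Lemma 1.** *Let $x_i=\exp_\mu(R_i\omega_i)$ for $1\le i\le N$, with $R_i\ge0$ and $\|\omega_i\|=1$. Let $t$ be the distance from $\mu$ to any median. Put $U:=\|N^{-1}\sum_i\omega_i\|$, and let $\Lambda$ be the largest eigenvalue of $N^{-1}\sum_i\omega_i\omega_i^\top$.*

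*(i) If $\Lambda<1$ and $z:=U/(1-\Lambda)\le1/4$, then $t\le z+2z^2$.*

*(ii) If $N\ge3$, then $\min_{i\ne j}\|\omega_i-\omega_j\|\le7e^{-t}$.*

*Proof.* We may assume $t>0$. Write the median as $\exp_\mu(tv)$ with $\|v\|=1$. Put $s:=\tanh t$, $c_i:=\langle\omega_i,v\rangle$ and $g_i(b):=\rho(x_i,\exp_\mu(bv))$. We claim that the left derivative of $g_i$ satisfies
$$g_i'(t-)\ge\frac{s-c_i}{1-sc_i}.$$
This is immediate if $R_i=0$ or $c_i=\pm1$. Otherwise $g_i$ is smooth, $|g_i'|<1$ and $g_i'(0)=-c_i$. From $(\cosh g_i)''=\cosh g_i$ we get
$$g_i''=(1-g_i'^2)\coth g_i\ge1-g_i'^2.$$
Hence $\operatorname{artanh}g_i'(t)\ge t-\operatorname{artanh}c_i$, which is the claim. Since $\sum_ig_i$ is minimal at $t$,
$$\sum_{i=1}^N\frac{s-c_i}{1-sc_i}\le0.\tag{2}$$

(i) For $|c|\le1$,
$$\frac{s-c}{1-sc}=-c+\frac{s(1-c^2)}{1-sc}\ge-c+\frac{s}{1+s}(1-c^2),$$
and $s/(1+s)=(1-e^{-2t})/2$. So (2) gives $1-e^{-2t}\le2z$. Therefore $t\le-\frac12\log(1-2z)\le z+2z^2$.

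(ii) Every term of (2) is at least $-1$. As $N\ge3$, at least two terms are at most $1/2$. For such a term,
$$1-c_i\le\frac{3(1-s)}{2-s}\le6e^{-2t},$$
so $\|\omega_i-v\|\le\sqrt{12}\,e^{-t}$. The triangle inequality finishes the proof. ∎

We use the following form of Hoeffding's inequality [24, Theorem 3.5]. If $Z_1,\dots,Z_N$ are independent centred vectors of norm at most $b$ in a Hilbert space, then
$$P\Big(\Big\|N^{-1}\sum_iZ_i\Big\|>v\Big)\le2e^{-Nv^2/(2b^2)}.\tag{3}$$

**Proposition 3.** *There is an absolute constant $C$ with the following property. In Lemma 1, let $N\ge3$ and let the $\omega_i$ be independent and uniform, except that one of them may be fixed. The radii may depend arbitrarily on the directions. Then*
$$E\,t^2\le\frac{d^2}{k^2N}+CN^{-3/2}.$$

*Proof.* The bounds of Lemma 1 are unchanged by a common rotation of the directions. Applying an independent uniform rotation, we may assume that all $N$ directions are independent and uniform. Below, $C$ denotes various absolute constants.

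Let $V$ be the Frobenius norm of $N^{-1}\sum_i(\omega_i\omega_i^\top-I/d)$. Then $1-\Lambda\ge k/d-V$, and $k/d\ge1/2$. Both $U$ and $V$ satisfy (3) with $b=1$. In particular $E(U^3+V^3)\le CN^{-3/2}$, and the event $G:=\{U,V\le1/10\}$ has $P(G^c)\le4e^{-N/200}$.

On $G$ we have $z\le1/4$, and Lemma 1(i) gives
$$t^2\le(d/k)^2U^2+C(U^3+V^3).$$
Since $EU^2=1/N$, this yields the asserted bound for $E[t^2\mathbf 1_G]$.

For the complement, note that $P(\|\omega_1-\omega_2\|\le v)\le v$ in every dimension. Indeed, for $v\le1$ the event forces the angle between the two vectors to be at most $\pi v/2$. The projection of $\omega_2$ on a fixed plane containing $\omega_1$ then makes no larger an angle with $\omega_1$, and its direction is uniform in that plane.

By Lemma 1(ii), $P(t>b)\le4N^2e^{-b}$ for all $b>0$, so $Et^4\le CN^2$. The Cauchy-Schwarz inequality gives $E[t^2\mathbf 1_{G^c}]\le CNe^{-N/400}\le CN^{-3/2}$. ∎

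Propositions 2 and 3, the latter with $N=n+1$, give our main result.

**Theorem 2 (Sharp dimension-free and distribution-free risk).** *There is an absolute constant $C$ such that, for all $d\ge2$ and $n\ge2$,*
$$\Big(\frac d{d-1}\Big)^2\frac1{n+1}\ \le\ M_{n,d}\ \le\ \Big(\frac d{d-1}\Big)^2\frac1{n+1}+\frac C{n^{3/2}}.$$
*Any median of $o,X_1,\dots,X_n$ satisfies the upper bound for all $\mu$ and $Q$. For $n\ge3$, so does any median of $X_1,\dots,X_n$.*

A deviation bound holds without isotropy.

**Corollary 1.** *Let $X_1,\dots,X_n$ be independent with an arbitrary common law that has no atom at $\mu$. Suppose that their direction $\omega$ from $\mu$ satisfies $E\omega=0$, and that the eigenvalues of $E\omega\omega^\top$ are at most $1-\gamma$, where $\gamma>0$. Then every sample median $m$ satisfies*
$$P\big(\rho(m,\mu)>2v/\gamma\big)\le4e^{-nv^2/4},\qquad0<v\le\gamma/5.$$

*Proof.* The matrices $\omega_i\omega_i^\top-E\omega\omega^\top$ have Frobenius norm at most $\sqrt2$. By (3), outside an event of the stated probability, $U\le v$ and $1-\Lambda\ge4\gamma/5$. Then $z\le5v/(4\gamma)\le1/4$, and Lemma 1(i) applies. ∎

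**Remark 2.** The Fréchet mean and the Lorentz centroid have infinite worst-case risk. Let $Q$ give mass $1/2$ to each of $0$ and $R$. With probability at least $2^{-n}$, exactly one observation differs from $\mu$. On this event both estimators go to infinity with $R$.

## 3 The hyperboloid distributions: Exact minimax risk for all $f$-divergences

For $\theta$ in the forward cone, let $|\theta|:=[\theta,\theta]^{1/2}$. Put $\nu:=k/2$. The hyperboloid distribution with centre $\mu$ and concentration $\kappa>0$ has density
$$p_{\kappa\mu}(x)=\frac{\kappa^\nu}{2(2\pi)^\nu K_\nu(\kappa)}e^{-\kappa[\mu,x]}$$
with respect to the volume, where the modified Bessel function satisfies
$$\frac{K_\alpha(t)}{t^\alpha}=\frac12\int_0^\infty u^{-\alpha-1}e^{-(t^2/u+u)/2}\,\mathrm du.\tag{4}$$
The function $K_\alpha(t)$ is even and log-convex in $\alpha$, and $K_{\alpha+1}(t)=K_{\alpha-1}(t)+(2\alpha/t)K_\alpha(t)$. Let
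$$A:=K_{\nu+1}/K_\nu,\qquad B:=K_{\nu-1}/K_\nu.$$
Then $B\le1$ and $A(t)=B(t)+k/t$, and the mean vector of $p_{\kappa\mu}$ is $A(\kappa)\mu$.

From now on $\kappa$ is known, and $X_1,\dots,X_n$ are independent with density $p_{\kappa\mu}$. Put
$$T:=\kappa\sum_iX_i,\qquad\tau:=|T|\ge n\kappa,\qquad X:=T/\tau.$$
By Jensen [13], $T$ is sufficient, $X$ is the MLE, the law of $\tau$ does not depend on $\mu$, and $X$ has density $p_{\tau\mu}$ given $\tau$.

### 3.1 Statistical $f$-divergences as losses

Recall that $D_f[p:q]=\int p\,f(q/p)$, where $f$ is convex and $f(1)=0$. By [22, Theorem 2], there is a function $\ell_f$ with $D_f[p_{\kappa\mu}:p_{\kappa\mu'}]=\ell_f(\rho(\mu,\mu'))$.

**Proposition 4.** *The function $\ell_f$ is a loss.*

*Proof.* Up to a multiple of $u-1$, the generator $f$ is a positive mixture of the functions $(\gamma-u)_+$ with $\gamma\le1$ and $(u-\gamma)_+$ with $\gamma>1$. Their divergences equal $\min(1,\gamma)-\int\min(\gamma p,q)$. These are continuous in the centres, so $\ell_f$ is lower semicontinuous by Fatou's lemma.

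For monotonicity we compare location experiments, as in [19]. Take $\mu=o$ and $\mu'=(\cosh t,\sinh t,0,\dots,0)$. Write $x=(w\cosh z,w\sinh z,x')$ with $w=\sqrt{1+\|x'\|^2}$, so that the volume is $\mathrm dz\,\mathrm dx'$. For fixed $x'$ the two densities are $g(z)$ and $g(z-t)$, where $g(z)\propto e^{-\kappa w\cosh z}$. Since $g$ is log-concave, their ratio is monotone, and
$$\int\min(\gamma g(z),g(z-t))\,\mathrm dz=\inf_b\Big(\gamma\int_b^\infty g+\int_{-\infty}^{b-t}g\Big).$$
The right side is nonincreasing in $t\ge0$. ∎

### 3.2 Shifting the Lorentz centroid towards an ideal point

In this subsection, we find a minimax estimator for any loss. It is the counterpart of the triangular covariance estimator of James and Stein [12], and we prove its optimality directly.

Fix an ideal point $\xi$. We use half-space coordinates $(u,y)\in\mathbb R^k\times(0,\infty)$ in which $o=(0,1)$ and $y=1/[x,\xi]$. The volume is $y^{-d}\mathrm du\,\mathrm dy$, and
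$$\cosh\rho\big((u,y),(u',y')\big)=\frac{\|u-u'\|^2+y^2+y'^2}{2yy'}.$$
The map $h_c(u,y):=(u,e^cy)$ moves each point a signed distance $c$ towards $\xi$. In vector form,
$$h_cx=e^{-c}x+\sinh c\;\frac{\xi}{[x,\xi]}.\tag{5}$$
Let $\phi(\tau,c):=\int\ell(\rho(h_cx,o))\,p_{\tau o}(x)\,\mathrm dx$. This function is lower semicontinuous and tends to $\sup\ell$ as $|c|\to\infty$. So it has a measurable minimizer $c(\tau)$.

**Theorem 3 (Minimax risk on a leaf).** *Let $d\ge2$, $n\ge1$ and $\kappa>0$, and let $\ell$ be any loss, for instance an $f$-divergence.*

*(i) The minimax risk is $E\,\phi(\tau,c(\tau))$. The estimator $\delta_\xi:=h_{c(\tau)}X$ has this risk at every $\mu$.*

*(ii) If $\ell$ is nonconstant on $(0,\infty)$ and grows at most exponentially, then the risk of the MLE is strictly larger.*

*Proof.* (i) The map $h_c$ commutes with the transitive group of isometries $(u,y)\mapsto(bu+u_0,by)$. Hence $\delta_\xi$ has the stated constant risk.

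For the lower bound, take the prior $P_{o,Q_\varepsilon}$. Since $p_{\tau\mu}(x)=p_{\tau x}(\mu)$, its Bayes risk is $E\int H(\tau,\rho(x,o),\varepsilon)\,P_{o,Q_\varepsilon}(\mathrm dx)$, where
$$H(\tau,s,\varepsilon):=\inf_a\int\ell(\rho(\mu,a))\,p_{\tau o}(\mu)\,e^{-(k+\varepsilon)(\rho(\mu,h_so)-s)}\,\mathrm d\mu .$$
Here we applied an isometry taking the pair $(x,o)$ to $(o,h_so)$.

Let $(s,\varepsilon)\to(\infty,0)$. By (1), the exponential factor tends to $y^k$ at $\mu=(u,y)$. Along a subsequence, near-minimizers converge in the one-point compactification of $\mathbb L^d$. Fatou's lemma then gives
$$\liminf H\ge\inf_a\Phi(a),\qquad\Phi(a):=\int\ell(\rho(\mu,a))\,p_{\tau o}(\mu)\,y^k\,\mathrm d\mu .$$

Write $a=(u',e^c)$. For fixed $y$, the weight is a centred Gaussian function of $u$, and the loss is nondecreasing in $\|u-u'\|$. A ball of given radius has the largest Gaussian mass when it is centred [1], so $u'=0$ is optimal.

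The substitution $x=(-u/y,1/y)$ carries $y^k\mathrm d\mu$ to $\mathrm dx$. It preserves the distance to $o$, and $\rho(\mu,h_co)=\rho(o,h_cx)$. Therefore $\Phi(h_co)=\phi(\tau,c)$ and $\inf\Phi=\phi(\tau,c(\tau))$. Since $Q_\varepsilon$ escapes to infinity, Fatou's lemma shows that the lower limit of the Bayes risks is at least $E\,\phi(\tau,c(\tau))$.

(ii) Write $p=p_{\tau o}$. If $X$ has density $p$, then $h_cX$ has density $e^{kc}p(u,e^{-c}y)$. This density and its $c$-derivative decay doubly exponentially in the distance to $o$, uniformly for $|c|\le1$. So we may differentiate $\phi$ under the integral.

At $c=0$ the derivative of the density is $-\operatorname{div}(pW)$, where $W=y\partial_y$ and $\operatorname{div}W=-k$. Let $\mathcal B_t$ be the ball of radius $t$ about $o$, and let $p(t)$ be the value of $p$ on its boundary. By the divergence theorem, the integral of $-\operatorname{div}(pW)$ outside $\mathcal B_t$ is $-k\,p(t)\operatorname{vol}(\mathcal B_t)$. Hence
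$$\partial_c\phi(\tau,0)=-k\int_0^\infty p(t)\operatorname{vol}(\mathcal B_t)\,\mathrm d\ell(t)<0$$
for every $\tau$. The MLE has the finite risk $E\phi(\tau,0)$, which therefore exceeds the minimax risk. ∎

### 3.3 A closed form for the Kullback-Leibler divergence

From the mean vector we get
$$D_{\mathrm{KL}}[p_{\kappa\mu}:p_{\kappa a}]=\kappa A(\kappa)([\mu,a]-1).$$
So we may work with the risk $\mathcal R(\mu,\delta):=E_\mu[\mu,\delta]$. For the MLE it equals $E\,A(\tau)$.

**Corollary 2.** *The minimax Kullback-Leibler risk is $\kappa A(\kappa)\,(E\,r(\tau)-1)$, where*
$$r(\tau)=\sqrt{A(\tau)^2-\frac{(d-1)^2}{\tau^2}},\qquad e^{2c(\tau)}=1+\frac{2(d-1)}{\tau B(\tau)}.$$
*If $d\ge4$, then $r(\tau)^2\le2(d-1)/(d-3)$ for every $\tau>0$.*

*Proof.* Under $p_{\tau o}$, the coordinate $y$ has density proportional to $y^{-\nu-1}e^{-\tau(y+1/y)/2}$, so $Ey=B$. By (5), for $\ell=\cosh$,
$$\phi(\tau,c)=Ae^{-c}+B\sinh c.$$
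Minimizing gives the stated $c(\tau)$ and $r^2=B^2+2kB/\tau=A^2-k^2/\tau^2$.

The recurrence and the log-convexity of $K_\alpha$ give
$$1=\frac{K_{\nu-2}}{K_\nu}+\frac{(k-2)B}{\tau}\ge B^2+\frac{(k-2)B}{\tau}.$$
For $k>2$ it follows that $r^2\le B^2+\frac{2k}{k-2}(1-B^2)\le\frac{2k}{k-2}$. ∎

**Example 1.** For $d=2$ we have $B=1$ and $r(\tau)=\sqrt{1+2/\tau}$. For $d=4$ we have $B=\tau/(1+\tau)$. With $d=4$, $n=1$ and $\kappa=0.01$, the expected value of $\cosh\rho$ is about $300.01$ for the MLE and $2.44$ for $\delta_\xi$.

## 4 Admissible minimax estimators

In this section, the loss is the Kullback-Leibler divergence. For $U$ in the open forward cone and $a\in\mathbb L^d$ we have $[U,a]\ge|U|$, with equality only at $a=U/|U|$. So the generalized Bayes estimator for a prior density $\pi$ is
$$\delta_\pi=U/|U|,\qquad U=\int\mu\,e^{-[T,\mu]}\pi(\mu)\,\mathrm d\mu .$$

### 4.1 A criterion for admissibility

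We use Blyth's method [4]. The decay condition below plays the role of Brown's recurrence condition [6].

**Proposition 5.** *Suppose that $\log\pi$ is $k$-Lipschitz and that $\pi(\mu)=O(e^{-k\rho(\mu,o)})$. Then $\delta_\pi$ is admissible.*

*Proof.* For $0\le\varepsilon\le1$, let $\pi_\varepsilon(\mu):=\pi(\mu)e^{-\varepsilon\rho(\mu,o)}$, so that $\int\pi_\varepsilon=O(1/\varepsilon)$. Put
$$U_\varepsilon(\tau,x):=\int\mu\,p_{\tau x}(\mu)\frac{\pi_\varepsilon(\mu)}{\pi_\varepsilon(x)}\,\mathrm d\mu .$$
With $R=\rho(\mu,x)$, the ratio of priors lies in $[e^{-dR},e^{dR}]$, and its $\varepsilon$-derivative is bounded by $Re^{dR}$. The law of $R$ decreases stochastically with $\tau$, and $\tau\ge n\kappa$.

Use the Euclidean norm of a Lorentz frame in which $x=o$, and recall that $|\cdot|$ is superadditive on the cone. There is then a constant $C$, independent of $\tau$, $x$ and $\varepsilon$, such that
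$$\|U_\varepsilon\|\le C,\qquad|U_\varepsilon|\ge1/C,\qquad\|U_\varepsilon-U_0\|\le C\varepsilon.$$
The first two conditions define a compact convex subset of the open cone, on which $|\cdot|$ is smooth. Taylor's formula gives $[U_\varepsilon,\delta_\pi]-|U_\varepsilon|=O(\varepsilon^2)$ uniformly. Hence, for every estimator $\delta$,
$$\int\big(\mathcal R(\mu,\delta_\pi)-\mathcal R(\mu,\delta)\big)\pi_\varepsilon(\mu)\,\mathrm d\mu\le E\int\big([U_\varepsilon,\delta_\pi]-|U_\varepsilon|\big)\pi_\varepsilon(x)\,\mathrm dx=O(\varepsilon).\tag{6}$$
Here the risk of $\delta_\pi$ is bounded, because $\delta_\pi$ stays within a bounded distance of $X$.

Suppose that $\delta'$ dominates $\delta_\pi$, and let $\delta:=(\delta_\pi+\delta')/|\delta_\pi+\delta'|$. The denominator is at least $2$, and it exceeds $2$ where $\delta'\ne\delta_\pi$. The sampling laws are mutually absolutely continuous, so $\mathcal R(\mu,\delta)<\mathcal R(\mu,\delta_\pi)$ for every $\mu$. Since $\pi_\varepsilon\ge\pi_1$, this contradicts (6) as $\varepsilon\to0$. ∎

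### 4.2 The Poincaré distributions

In this subsection, $d=2$. We take the prior $\pi(\mu)=(1+[\mu,o])^{-1}$. In the Poincaré disk it has Lebesgue density proportional to $1/(1-|z|^2)$.

**Theorem 4 (Admissible minimax estimator in the plane).** *For every $n\ge1$ and $\kappa>0$, the estimator $\delta_\pi$ is admissible and minimax, and its risk is smaller than that of $\delta_\xi$ at every $\mu$. It is given by*
$$\delta_\pi=\frac{X+g(w)\,o}{|X+g(w)\,o|},\qquad w:=T_0+\tau,\qquad g(w):=\int_0^\infty\frac{ve^{-v}}{w+v}\,\mathrm dv,$$
*where $T_0=[T,o]$.*

*Proof.* Admissibility follows from Proposition 5.

*Step 1: the formula.* We have $\pi(\mu)=\int_0^\infty e^{-a-a[\mu,o]}\mathrm da$ and $\int e^{-[\theta,\mu]}\mathrm d\mu\propto e^{-|\theta|}/|\theta|$. The substitution $v=T_0+a+|T+ao|$ gives
$$\int e^{-[T,\mu]}\pi(\mu)\,\mathrm d\mu\ \propto\ \int_0^\infty\frac{e^{-a-|T+ao|}}{|T+ao|}\,\mathrm da=e^{T_0}\int_w^\infty\frac{e^{-v}}v\,\mathrm dv.$$
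The vector $U$ is minus the Minkowski gradient in $T$ of the left side. The gradients of $T_0$ and $\tau$ are $o$ and $X$. Hence
$$U\propto X+\Big(1-we^w\int_w^\infty\frac{e^{-v}}v\,\mathrm dv\Big)o=X+g(w)\,o.$$
Jensen's inequality, applied with the densities $e^{-v}$ and $ve^{-v}$, shows that $b:=1/g(w)$ lies in $[w+1,w+2]$.

*Step 2: averaging the minimax estimators.* Averaging over rotations is a device from covariance estimation [29]. Let $\bar\delta$ be the mean in $\mathbb R^3$ of $\delta_\xi$ over $\xi=(1,\cos\varphi,\sin\varphi)$, with $\varphi$ uniform. By linearity, $E_\mu[\mu,\bar\delta]=E\,r(\tau)$.

Rotate the coordinates so that $X=(\cosh s,\sinh s,0)$. The mean of $\xi/[X,\xi]$ is $(1,\tanh(s/2),0)=(X+o)/(1+\cosh s)$. Since $w=\tau(1+\cosh s)$ and $e^{2c}=1+2/\tau$, equation (5) gives
$$\bar\delta=e^{-c}\,\frac{(w+1)X+o}{w},\qquad e^{-2c}=\frac w{w+2+e^s+e^{-s}}.$$

*Step 3: a pointwise comparison.* We show that $\bar\delta-\delta_\pi$ lies in the open forward cone. This gives $[\mu,\delta_\pi]<[\mu,\bar\delta]$ for every $\mu$ and every sample, which completes the proof.

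Both vectors lie in the plane $x_2=0$, so it suffices to compare their coordinates $x_0\pm x_1$. With $z=e^{\mp s}$, these are
$$e^{\pm s}\sqrt{\frac{b+z}{b+1/z}}\quad\text{for }\delta_\pi,\qquad e^{\pm s}e^{-c}\,\frac{w+1+z}w\quad\text{for }\bar\delta.$$
So we need
$$(w+1+z)^2(b+1/z)-w(w+2+z+1/z)(b+z)>0\qquad\text{for all }z>0.$$
The left side is affine in $b$. At $b=w+1$ it equals $(w+1+z)(1+z)(1+1/z)$. At $b=w+2$ it equals $2w(1+z)+(1+z)^2(2+1/z)$. Both values are positive. ∎

**Remark 3 (Matrix form).** The correspondence principle of [22] transfers Theorem 4 to Poincaré distributions whose matrix parameter $\theta$ has known determinant $D^2$, with $\kappa=2D$. For observations $(x_i,y_i)$ in the upper half-plane, put
$$S=\sum_i\frac1{y_i}\begin{bmatrix}x_i^2+y_i^2&x_i\\x_i&1\end{bmatrix},\qquad w=D\big(\operatorname{tr}S+2\sqrt{\det S}\big),\qquad G=\frac S{\sqrt{\det S}}+g(w)I.$$
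The admissible minimax estimator is $\hat\theta=D\sqrt{\det G}\;G^{-1}$.

### 4.3 The hyperboloid distributions in arbitrary dimension

In this subsection, we describe a class of minimax estimators analogous to Baranchik's class [2], and then show that it contains a generalized Bayes estimator. We condition on $\tau$, write $B=B(\tau)$ and $r=r(\tau)$, and put
$$\lambda_*:=\frac{k\tau}B,\qquad N_*:=\sqrt{\tau^2+2\lambda_*}=\frac{\tau r}B.$$

**Proposition 6.** *Let $\lambda$ be a nondecreasing $C^1$ function of $T_0\ge\tau$ such that*
$$1\le\frac{\lambda_*}\lambda\le1+\frac{N_*}{T_0}.\tag{7}$$
*Let $\delta$ be the point of $\mathbb L^d$ proportional to $T+\lambda o/T_0$. Then $E_\mu([\mu,\delta]\mid\tau)<r$ for every $\mu$.*

*Proof.* All expectations are conditional on $\tau$. Let $s:=\rho(X,o)$, so that $T_0=\tau\cosh s$, and put
$$Y:=\frac{[\mu,o]}{\cosh s},\qquad J:=\frac{N_*}{\tau^2+\lambda+\lambda_*},\qquad\gamma:=J\,\frac{\tau^2+\lambda}\tau .$$
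As functions of $s$, both $J$ and $\gamma$ are bounded, $J$ is nonincreasing and $\gamma$ is nondecreasing. By (7),
$$J^{-2}=\tau^2+2\lambda+\frac{(\lambda_*-\lambda)^2}{N_*^2}\le\tau^2+2\lambda+\frac{\lambda^2}{T_0^2}=\Big|T+\frac{\lambda o}{T_0}\Big|^2.$$
Therefore
$$[\mu,\delta]\le\tau J\,([\mu,X]-Y)+\gamma Y.\tag{8}$$

We treat the first term by integration by parts, following Stein [27]. The tangent field $W=\tanh s\,\partial_s=x-o/\cosh s$ has divergence $k+\operatorname{sech}^2s$. The derivative of $[\mu,x]$ along $W$ is $[\mu,x]-Y$. The divergence theorem applied to $Jp_{\tau\mu}W$ gives
$$\tau E\big(J([\mu,X]-Y)\big)=E\big(J(k+\operatorname{sech}^2s)+\tanh s\;\partial_sJ\big)\le E\big(J(k+\operatorname{sech}^2s)\big).\tag{9}$$

For the second term, put $\tilde Y:=Y+\tau^{-1}\operatorname{sech}^2s$. The identity in (9) with $J$ replaced by $1$ shows that $E\tilde Y=A(\tau)-k/\tau=B$. For fixed $\mu$, the variable $\tilde Y$ is a decreasing function of $s$, whereas $\gamma$ is nondecreasing. Their covariance is thus nonpositive, so $E(\gamma\tilde Y)\le B\,E\gamma$.

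Combining this with (8) and (9),
$$E[\mu,\delta]\le E(B\gamma+kJ)-E\big((\gamma/\tau-J)\operatorname{sech}^2s\big).$$
Finally, $B\gamma+kJ=BN_*/\tau=r$ identically, and $\gamma/\tau-J=J\lambda/\tau^2>0$. ∎

The constant choice $\lambda=\lambda_*$ gives a closed-form minimax estimator that dominates $\delta_\xi$ for all $d$, $n$ and $\kappa$.

To obtain admissibility, take the prior
$$\pi(\mu)=[\mu,o]^{-k}\propto\int_0^\infty a^{k-1}e^{-a[\mu,o]}\,\mathrm da.$$
We have $\int\mu\,e^{-[\theta,\mu]}\mathrm d\mu\propto Z(|\theta|^2)\,\theta$, where $Z(t^2):=K_{\nu+1}(t)/t^{\nu+1}$. Substituting $b=aT_0$ shows that $\delta_\pi$ is proportional to $T+\lambda o/T_0$, with
$$\lambda=\frac{\int_0^\infty b^k\,Z(\tau^2+2b+\eta b^2)\,\mathrm db}{\int_0^\infty b^{k-1}Z(\tau^2+2b+\eta b^2)\,\mathrm db},\qquad\eta:=T_0^{-2}.\tag{10}$$

**Lemma 2.** *The function (10) is nondecreasing in $T_0$, and*
$$1\le\frac{\lambda_*}\lambda\le1+\frac{d\,(d+1+\tau/B)}{T_0^2}.$$

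*Proof.* We repeatedly use the fact that multiplying a density by an increasing function, and renormalizing, makes it stochastically larger.

*Step 1: monotonicity.* By (4) and the substitution $u=z/v$, the quantity $-zZ'(z)/Z(z)$ is the mean of $v/2$ under the density proportional to $v^\nu e^{-(v+z/v)/2}$. It therefore increases with $z$. With $z=\tau^2+2b+\eta b^2$, the function
$$-\partial_\eta\log Z(z)=\frac{b^2}z\cdot\frac{-zZ'(z)}{Z(z)}$$
increases with $b$. So $\lambda$ decreases with $\eta$. At $\eta=0$, inserting (4) and integrating in $b$ gives $\lambda=k\tau K_\nu(\tau)/K_{\nu-1}(\tau)=\lambda_*$. This proves the monotonicity and the first inequality.

*Step 2: the second inequality.* The number $1/\lambda$ is the mean of $1/b$ under the density proportional to $b^kZ(\tau^2+2b+\eta b^2)$. Put $q:=b+\eta b^2/2$ and $P:=\sqrt{1+2\eta q}$. Then
$$\frac1b=\frac{1+P}{2q}\le\frac1q+\frac\eta2,$$
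and $q$ has density proportional to $q^kZ(\tau^2+2q)(1+P)^{-k}P^{-1}$.

The logarithmic derivative of $(1+P)^{-k}P^{-1}$ in $q$ is at least $-\beta$, where $\beta:=(k+2)\eta/2$. Replacing this factor by $e^{-\beta q}$ therefore increases the mean of $1/q$. After the replacement, (4) shows that $q$ is a mixture of gamma laws with shape $k+1$ and rate $\beta+1/u$. The mixing density is proportional to
$$u^{\nu-1}(1+\beta u)^{-k-1}e^{-(\tau^2/u+u)/2},$$
and the mean of $1/q$ is $(\beta+E[1/u])/k$.

In the same way, replacing $(1+\beta u)^{-k-1}$ by $e^{-(k+1)\beta u}$ increases $E[1/u]$. Put $\sigma:=1+2(k+1)\beta$. After this replacement, $v=\sigma u$ has density proportional to $v^{\nu-1}e^{-(\sigma\tau^2/v+v)/2}$. This law increases stochastically with $\sigma$, and for $\sigma=1$ it has $E[1/v]=B/\tau$. Hence $E[1/u]\le\sigma B/\tau$.

Altogether,
$$\frac1\lambda\le\frac\eta2+\frac\beta k+\frac{\sigma B}{k\tau}=\frac{d\eta}k+\frac{1+d(d+1)\eta}{\lambda_*}.$$
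Multiplying by $\lambda_*$ gives the assertion. ∎

**Theorem 5 (Admissible minimax estimator in arbitrary dimension).** *Let $\pi(\mu)=[\mu,o]^{-(d-1)}$. Then $\delta_\pi$ is admissible for all $d\ge2$, $n\ge1$ and $\kappa>0$. If $n\kappa\ge2d$, it is also minimax, and its risk is smaller than that of $\delta_\xi$ at every $\mu$.*

*Proof.* Proposition 5 gives admissibility.

Suppose that $n\kappa\ge2d$. Then $T_0\ge\tau\ge2d$ for every sample. Put $m:=\tau/B$, so that $m\ge\tau\ge d+1$. We have $r\ge1$, since $r$ is the mean of a hyperbolic cosine. Thus $N_*=mr\ge m$, and
$$T_0N_*\ge2dm\ge d(d+1+m).$$
By Lemma 2, the function (10) satisfies the hypotheses of Proposition 6. Averaging over $\tau$ gives $\mathcal R(\mu,\delta_\pi)<E\,r(\tau)$, which is the minimax value by Corollary 2. ∎

## 5 Conclusion

The centre of an isotropic distribution in hyperbolic space can be estimated with an accuracy that is uniform over all dimensions, scales and tails. The Cauchy family at infinity is exactly least favourable (§2.1), and the geometric median attains the sharp constant (§2.3). For hyperboloid distributions of known concentration, we obtained the minimax risk under every $f$-divergence (§3) and explicit admissible minimax estimators under the Kullback-Leibler divergence (§4).

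Two questions are left open. The first is whether the estimator of Theorem 5 remains minimax when $d\ge3$ and $n\kappa<2d$. The second is to find admissible minimax estimators when the concentration must be estimated too.
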